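\documentclass[10pt]{scrartcl}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\pt}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{Limit Theorems for Mean Partitions by Finite Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic theory of mean partitions in consensus clustering consists of a consistency theorem and a central limit theorem for the variation. Jain derived both from general results on Fr\'echet means and stochastic programs. This note proves them directly. We cover the partition space by small cells and keep from each cell a minimizer of the expected Fr\'echet function. This choice reduces the central limit theorem to its finite-dimensional version and a telescoping sum of finite minima. No limit theorem in a function space and no delta method is needed. Consistency is obtained for every continuous criterion. We show that continuity alone does not imply the central limit theorem, and we prove that theorem under a logarithmic modulus of continuity with optimal exponent. This condition is weaker than the Lipschitz condition used in the original proof.
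\end{abstract}

\tableofcontents

\section{Introduction}

Different clustering algorithms, and different runs of one algorithm, usually divide a dataset in different ways. Consensus clustering condenses such an ensemble into one partition. A common choice is a mean partition, which minimizes the average dissimilarity $F_n$ to the $n$ members of the ensemble. The minimum value $V_n$ is called the variation. To decide how large the ensemble should be, one needs to know how both objects behave as $n$ grows.

After early work on hard partitions by Topchy et al.~\cite{Topchy2004}, Jain \cite{Jain2015} treated soft partitions without assuming a unique expected partition. His main result has three parts: (i) the mean partitions are strongly consistent, (ii) the variations are strongly consistent, and (iii) the variations obey a Central Limit Theorem (CLT). These are Theorems 3.1, 3.3, and 3.4 of \cite{Jain2015}. They are deduced there from theorems in the monographs \cite{Bhattacharya2012,Shapiro2009}.

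Parts (i) and (ii) belong to a long line of strong laws for minimizers \cite{Wald1949,Jennrich1969,Ziezold1977,Schoetz2022}. The deep part is (iii), which rests on a theorem of Shapiro \cite{Shapiro1991}. The standard proof of that theorem has four ingredients:
\begin{enumerate}
\itemsep0em
\item[(B1)] Asymptotic equicontinuity of the centered and rescaled functions $F_n$.
\item[(B2)] Weak convergence of these functions in a Banach space, as in \cite{JainMarcus1975}.
\item[(B3)] Hadamard directional differentiability of the minimum functional.
\item[(B4)] The delta method for directionally differentiable maps on normed spaces.
\end{enumerate}
Recent treatments also pass through a functional limit theorem and the delta method \cite{Westerhout2024,Nguyen2026,Aronna2026}.

We prove (i)--(iii) without (B2)--(B4), and we replace (B1) by a comparison of two finite minima. The only limit laws we quote are the strong law for real random variables and the CLT for random vectors. Parts (i) and (ii) are proved in both variants of \cite{Jain2015} at once and with no further assumption. Part (iii) is false as stated in \cite{Jain2015}, even after a misprint in the scaling is corrected, and we give a counterexample. We prove (iii) under a condition that is weaker than the Lipschitz condition on which the proof in \cite{Jain2015} relies. The counterexample shows that the exponent in this condition cannot be lowered.

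The simplification comes from the way we discretize. Rounding to an arbitrary net changes the expected dissimilarity, and the CLT magnifies this error by $\sqrt{n}$. We use nets on which rounding never increases the expected dissimilarity. The magnified error then has a favorable sign and can be dropped.

The other ideas are known. Our consistency proof is a compressed form of the finite-cover argument of Wald \cite{Wald1949} and Jennrich \cite{Jennrich1969}. The CLT for finitely many candidates is found in Kleywegt, Shapiro, and Homem-de-Mello \cite{Kleywegt2002}. Summing errors over finer and finer nets is the chaining idea of Kolmogorov and Dudley \cite{Dudley1967}, which we apply to the minimum values and at the doubly exponential scales of \cite{Talagrand2005}. Our version of (iii) can also be deduced from \cite{JainMarcus1975} and \cite{Shapiro1991}, so the contribution lies in the proof.

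Section \ref{sec:nets} recalls the partition space and constructs the nets. Section \ref{sec:theory} states the limit theorems and the counterexample. Section \ref{sec:criteria} checks our condition for the usual cluster criteria, and Section \ref{sec:conclusion} sums up. The appendix contains all proofs.

\section{Finite Nets in Partition Spaces}\label{sec:nets}

This section recalls the orbit space of \cite{Jain2015} and introduces the one construction that our proofs need.

\subsection{The Space of Partitions}

Consider $m$ data points and at most $\ell$ clusters, and put $d=\ell m$. Let $\cX\subseteq[0,1]^{\ell\times m}$ be the set of matrices whose columns sum to one. A partition is the class $X=[\mat X]$ of a matrix $\mat X\in\cX$ under row permutations. It is hard if $\mat X$ has entries in $\{0,1\}$. On the set $\cP$ of partitions, define
\[
\delta_2([\mat X],[\mat Y])=\min_{\mat P}\|\mat X-\mat P\mat Y\|_2,
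\]
where $\mat P$ runs through the permutation matrices and $\|\cdot\|_2$ is the Euclidean norm of $\R^d$. This is a metric, because the permutations form a finite group of isometries. The map $\mat X\mapsto[\mat X]$ does not increase distances and $\cX$ is compact. Hence $(\cP,\delta_2)$ is compact.

From now on, $(\cK,\delta)$ is a non-empty compact metric space. We call it a \emph{closed set of partitions} if $\cK$ is a closed subset of $\cP$ and $\delta=\delta_2$.

\subsection{Downhill Nets}

Let $f:\cK\to\R$ be continuous and $\varepsilon>0$. A finite set $\cA\subseteq\cK$ is a \emph{downhill $\varepsilon$-net} for $f$ if every $Z\in\cK$ has a \emph{neighbor} $Z'\in\cA$ with
\[
\delta(Z,Z')\le\varepsilon\qquad\text{and}\qquad f(Z')\le f(Z).
\]
A neighbor of a minimizer of $f$ is again a minimizer. In particular, $\cA$ contains a minimizer.

\begin{lemma}\label{lemma:net}
Every continuous $f:\cK\to\R$ has a downhill $\varepsilon$-net $\cA$. If $\cK$ is a closed set of partitions and $\varepsilon\le1$, we can choose it with $|\cA|\le(2\sqrt d/\varepsilon)^d$.
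\end{lemma}

\section{Asymptotics of Fr\'echet Consensus Clustering}\label{sec:theory}

This section fixes the statistical setting, states the two limit theorems, and explains why the second needs more than continuity.

\subsection{Fr\'echet Functions}

Let $\rho:\cK\times\cK\to\R$ be a continuous function, called the criterion. Let $X_1,X_2,\ldots$ be i.i.d.\ with a Borel distribution $Q$ on $\cK$. The sample and expected Fr\'echet functions are
\[
F_n(Z)=\frac1n\sum_{i=1}^n\rho(X_i,Z),\qquad F_Q(Z)=\E\,\rho(X_1,Z).
\]
We write $V_n$ and $V_Q$ for their infima, and $\cF_n$ and $\cF_Q$ for their sets of minimizers. The elements of $\cF_n$ are the mean partitions and those of $\cF_Q$ the expected partitions. The modulus
\[
\omega(t)=\sup\bigl\{|\rho(X,Z)-\rho(X,Y)| \,:\, X,Y,Z\in\cK,\ \delta(Y,Z)\le t\bigr\}
\]
tends to zero as $t\to0$, since $\rho$ is uniformly continuous. Between points at distance at most $t$, both $F_n$ and $F_Q$ change by at most $\omega(t)$.

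\subsection{Consistency by Finite Nets}

We measure the deviation of the mean partitions from the expected partitions by
\[
D(\cF_n,\cF_Q)=\sup_{Z\in\cF_n}\,\inf_{M\in\cF_Q}\delta(Z,M).
\]

\begin{theorem}\label{theorem:consistency}
For every compact metric space $\cK$ and every continuous criterion $\rho$:
\begin{enumerate}
\itemsep0em
\item The sets $\cF_n$ and $\cF_Q$ are non-empty and compact.
\item With probability one, $V_n\to V_Q$.
\item With probability one, $D(\cF_n,\cF_Q)\to0$.
\end{enumerate}
\end{theorem}

The case $\cK=(\cP,\delta_2)$ is Theorem 3.3 of \cite{Jain2015}. The case $\rho=h\circ\delta$, with $h$ continuous and $\delta$ any metric that makes $\cP$ compact, is Theorem 3.1 of \cite{Jain2015}. Indeed, the third assertion is strong consistency in the sense of Bhattacharya and Patrangenaru. For $\cF_Q=\{M\}$ it says that almost surely every sequence of mean partitions converges to $M$.

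\subsection{A Central Limit Theorem by Finite Nets}

Put $G_n=\sqrt n\,(F_n-F_Q)$. Let $(G(Z))_{Z\in\cK}$ be a centered Gaussian family with
\[
\E\,G(Y)G(Z)=\operatorname{Cov}\bigl(\rho(X_1,Y),\rho(X_1,Z)\bigr),
\]
and let $\sigma^2(Z)$ be the variance of $G(Z)$. The limit in the CLT is
\[
W=\inf_{M\in\cF_Q}G(M),
\]
which \cite{Jain2015} denotes by $\inf_M\cN(0,\sigma^2(M))$. As usual, the infimum is evaluated on a countable dense subset of $\cF_Q$. Appendix \ref{sec:infimum} shows that the choice of this subset is irrelevant.

\begin{theorem}\label{theorem:CLT}
Let $\cK$ be a closed set of partitions. Suppose that
\begin{equation}\label{eq:modulus}
\omega(t)=O\bigl(|\log t|^{-\gamma}\bigr)\qquad(t\to0)
\end{equation}
for some $\gamma>1/2$. Then $W$ is integrable,
\[
\sqrt n\,(V_n-V_Q)\;\xrightarrow{\;d\;}\;W,
\]
and the expectations converge as well. If $\cF_Q=\{M\}$, the limit law is $\cN(0,\sigma^2(M))$.
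\end{theorem}

Lipschitz and H\"older criteria satisfy \eqref{eq:modulus} for every $\gamma$.

\subsection{Failure under Continuity Alone}

Theorem \ref{theorem:CLT} differs from Theorem 3.4 of \cite{Jain2015} in two respects. First, that theorem divides $V_n-V_Q$ by $\sqrt n$. This is a misprint, since $\rho$ is bounded and the quotient tends to zero. Second, it assumes only that $\rho$ is continuous. Its proof passes from continuity on a compact set to Lipschitz continuity, which is not a valid step. The next result shows that the gap cannot be closed.

\begin{proposition}\label{prop:counterexample}
Let $\ell\ge2$ and $0<\gamma\le1/2$. There are a distribution $Q$ on $\cP$ and a continuous criterion $\rho$ satisfying \eqref{eq:modulus} such that $\cF_Q=\{M\}$, $\sigma^2(M)=1/12$, and
\[
\sqrt n\,(V_n-V_Q)\le G_n(M)-3^{-\gamma}n^{1/2-\gamma}
\]
for every $n$ and every sample.
\end{proposition}

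Here $G_n(M)$ converges in distribution to $\cN(0,1/12)$. The left side stays at least $3^{-\gamma}$ below $G_n(M)$, so it cannot have the same limit. For $\gamma<1/2$ it tends to $-\infty$ in probability. Failures of the CLT in spaces of continuous functions are classical \cite{StrassenDudley1969,Hahn1977}. The proposition exhibits such a failure in the minimum value itself.

\section{Regularity of Criteria for Comparing Partitions}\label{sec:criteria}

This section checks \eqref{eq:modulus} for the criteria defined in \cite{Jain2015}. It suffices that $\rho([\mat X],[\mat Z])$ is H\"older continuous in the matrices, because representations with $\|\mat Y-\mat Z\|_2=\delta_2(Y,Z)$ always exist.

\paragraph{Distances.} The $l_p$-distances between partitions are minima of finitely many Lipschitz functions. Their positive powers are therefore H\"older.

\paragraph{Counting pairs.} The Rand index is a polynomial in the matrix entries. The Wallace, Jaccard, and Fowlkes--Mallows indices divide a polynomial by a polynomial or by its square root. As in \cite{Jain2015}, restrict them to a closed set $\cK$ such that the denominators do not vanish on $\cK\times\cK$. The denominators are then bounded away from zero, and the indices are Lipschitz.

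\paragraph{Cluster matchings.} The Mirkin, Meil\u{a}--Heckerman, and van Dongen criteria are linear combinations of finite maxima of polynomials. Hence they are Lipschitz.

\paragraph{Information theory.} The entropies and the mutual information are linear combinations of terms $u\log u$, where $u\ge0$ is a polynomial in the entries. On bounded intervals $[0,c]$, the function $u\log u$ is H\"older, though not Lipschitz. Thus Theorem \ref{theorem:CLT} covers these quantities and every H\"older function of them, such as the variation of information.

\section{Conclusion}\label{sec:conclusion}

Both limit theorems for mean partitions follow from their counterparts for finitely many candidates. If each candidate minimizes the expected Fr\'echet function on its cell, the passage to the whole space takes one chain of inequalities for consistency and one telescoping sum for the CLT. Continuity of the criterion suffices for the former but not for the latter. The geometry of partitions enters only through compactness and the number of cells, so the proofs apply unchanged to any compact metric space with polynomial covering numbers.

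\appendix

\section{The Gaussian Infimum}\label{sec:infimum}

Let $\cD$ be a countable dense subset of $\cF_Q$ and let $M\in\cF_Q$. Since $\E\,(G(Y)-G(Z))^2\le\omega(\delta(Y,Z))^2$, the variable $G(M)$ is the $L^2$-limit of variables $G(M_j)$ with $M_j\in\cD$. A subsequence converges almost surely, so $G(M)\ge\inf_{\cD}G$ almost surely. Consequently, any two countable dense subsets of $\cF_Q$ give the same infimum almost surely. For a version of $G$ with continuous paths, this is the minimum over all of $\cF_Q$. We do not need such a version.

\section{Proofs}

\subsection{Proof of Lemma \ref{lemma:net}}

Cover $\cK$ by finitely many non-empty compact cells of diameter at most $\varepsilon$, and pick a minimizer of $f$ in each cell. These points form a downhill $\varepsilon$-net.

For a closed set of partitions, cut $[0,1]^d$ into $\lceil\sqrt d/\varepsilon\rceil^d\le(2\sqrt d/\varepsilon)^d$ congruent closed cubes $C$. As cells, take the non-empty sets $\cK\cap\{[\mat X]:\mat X\in C\cap\cX\}$. \qed

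\subsection{Proof of Theorem \ref{theorem:consistency}}

The first assertion holds because $F_n$ and $F_Q$ are continuous on a compact space.

Let $\cA$ be a downhill $\varepsilon$-net for $F_Q$. By the strong law, $e_n=\max_{\cA}|F_n-F_Q|\to0$ almost surely. Since $\cA$ meets $\cF_Q$, we have $V_n\le V_Q+e_n$. Comparing any $Z\in\cF_n$ with its neighbor gives
\begin{equation}\label{eq:chain}
V_Q\;\le\;F_Q(Z)\;\le\;V_n+2\omega(\varepsilon)+e_n\;\le\;V_Q+2\omega(\varepsilon)+2e_n .
\end{equation}
Apply this with $\varepsilon=1,\frac12,\frac13,\ldots$ It follows that almost surely both $V_n$ and $\max_{\cF_n}F_Q$ tend to $V_Q$. For each $r>0$, the points at distance at least $r$ from $\cF_Q$ form a compact set on which $F_Q-V_Q$ has a positive lower bound. Hence $\cF_n$ eventually avoids this set. \qed

\paragraph{Remark.} We read continuity in \cite{Jain2015} as joint continuity. The proof also works for a bounded, separately continuous $\rho$. Then $F_Q$ is continuous by dominated convergence. Let $w_\varepsilon(X)$ be the supremum of $|\rho(X,Y)-\rho(X,Z)|$ over $\delta(Y,Z)<2\varepsilon$. It is measurable, because $Y$ and $Z$ may be restricted to a countable dense set, and $\E\,w_\varepsilon(X_1)\to0$ as $\varepsilon\to0$. Now \eqref{eq:chain} holds with $\E\,w_\varepsilon(X_1)$ in place of $\omega(\varepsilon)$, after adding $|\frac1n\sum_iw_\varepsilon(X_i)-\E\,w_\varepsilon(X_1)|$ to $e_n$. The added term tends to zero almost surely.

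\subsection{Proof of Theorem \ref{theorem:CLT}}

We need one standard estimate, which comes from Hoeffding's lemma \cite{Hoeffding1963}.

\begin{lemma}\label{lemma:max}
Let $f_1,\ldots,f_N:\cK\to[-b,b]$ be measurable and $\xi_j=n^{-1/2}\sum_{i=1}^n\bigl(f_j(X_i)-\E f_j(X_i)\bigr)$. Then $\E\max_j\xi_j\le b\sqrt{2\log N}$.
\end{lemma}

\begin{proof}
The function $\psi(\lambda)=\log\E\,e^{\lambda(f_j(X_1)-\E f_j(X_1))}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $f_j$ under a reweighted distribution, so $\psi''\le b^2$. Thus $\E\,e^{\lambda\xi_j}=e^{n\psi(\lambda/\sqrt n)}\le e^{\lambda^2b^2/2}$. For $\lambda>0$, Jensen's inequality gives
\[
\E\max_j\xi_j\le\frac1\lambda\log\sum_j\E\,e^{\lambda\xi_j}\le\frac{\log N}{\lambda}+\frac{\lambda b^2}{2}.
\]
Take the infimum over $\lambda$.
\end{proof}

\subsubsection*{Step 1: Restricting to Nets}

Put $\varepsilon_k=\exp(-2^k)$ for $k\ge0$. Let $\cA_k$ be the union of the downhill $\varepsilon_j$-nets for $F_Q$ from Lemma \ref{lemma:net} with $j\le k$. Then $\cA_k$ is a downhill $\varepsilon_k$-net, $\cA_k\subseteq\cA_{k+1}$, and $\log|\cA_k|=O(2^k)$. These sets do not depend on the sample. Define
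\[
T_n=\sqrt n\,(V_n-V_Q),\qquad
T_{n,k}=\sqrt n\,\Bigl(\min_{\cA_k}F_n-V_Q\Bigr),\qquad
W_k=\min_{\cA_k\cap\cF_Q}G.
\]
The union of the $\cA_k$ is dense in $\cK$. Its intersection with $\cF_Q$ is dense in $\cF_Q$, because neighbors of minimizers are minimizers. Hence $T_{n,k}\downarrow T_n$ and $W_k\downarrow W$ almost surely as $k\to\infty$.

\subsubsection*{Step 2: Solving the Finite Problem}

Fix $k$ and write
\[
T_{n,k}=\min_{Z\in\cA_k}\Bigl\{G_n(Z)+\sqrt n\,\bigl(F_Q(Z)-V_Q\bigr)\Bigr\}.
\]
By the multivariate CLT, the vector $(G_n(Z))_{Z\in\cA_k}$ converges in distribution to $(G(Z))_{Z\in\cA_k}$. The second term in the braces is zero for $Z\in\cF_Q$ and tends to $+\infty$ otherwise. So $T_{n,k}$ converges in distribution to $W_k$. Moreover, $|T_{n,k}|\le\max_{\cA_k}|G_n|$, which gives $\E\,T_{n,k}^2\le\sum_{Z\in\cA_k}\sigma^2(Z)$ for all $n$. By uniform integrability,
\begin{equation}\label{eq:finite}
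\lim_{n\to\infty}\E\,\varphi(T_{n,k})=\E\,\varphi(W_k)\qquad\text{for every Lipschitz function }\varphi:\R\to\R.
\end{equation}

\subsubsection*{Step 3: Refining the Nets}

For each $Z\in\cA_{k+1}$, fix a neighbor $Z'\in\cA_k$, independently of the sample. If $Z$ minimizes $F_n$ on $\cA_{k+1}$, then
\[
0\;\le\;T_{n,k}-T_{n,k+1}\;\le\;\sqrt n\,\bigl(F_n(Z')-F_n(Z)\bigr)\;\le\;G_n(Z')-G_n(Z).
\]
The last inequality is exactly the downhill property $F_Q(Z')\le F_Q(Z)$. Bound the right side by its maximum over $Z\in\cA_{k+1}$, and apply Lemma \ref{lemma:max} to the functions $\rho(\cdot,Z')-\rho(\cdot,Z)$. For all $n$, this gives
\[
\E\,(T_{n,k}-T_{n,k+1})\;\le\;\eta_k:=\omega(\varepsilon_k)\sqrt{2\log|\cA_{k+1}|}\;=\;O\bigl(2^{(1/2-\gamma)k}\bigr).
\]
By \eqref{eq:finite} with $\varphi(x)=x$, we also have $\E\,(W_k-W_{k+1})\le\eta_k$. Summing these non-negative increments shows that both $\E\,|T_{n,k}-T_n|$ and $\E\,|W_k-W|$ are at most $\sum_{j\ge k}\eta_j$. The series converges because $\gamma>1/2$. In particular, $W$ is integrable. For every $1$-Lipschitz function $\varphi$, \eqref{eq:finite} now yields
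\[
\limsup_{n\to\infty}\,\bigl|\E\,\varphi(T_n)-\E\,\varphi(W)\bigr|\;\le\;2\sum_{j\ge k}\eta_j ,
\]
and the right side tends to zero as $k\to\infty$. Bounded $\varphi$ give convergence in distribution, and $\varphi(x)=x$ gives convergence of the expectations. \qed

\subsection{Proof of Proposition \ref{prop:counterexample}}

\pt{1} We first choose $Q$. For a partition $Z$ with matrix $(z_{kj})$, put
\[
\tau(Z)=\frac{\ell\max_{k,j}z_{kj}-1}{\ell-1}\in[0,1].
\]
The function $\tau$ is $2$-Lipschitz on $\cP$. It vanishes only at the partition $M=[\mat M]$ whose entries all equal $1/\ell$. If $\mat H$ represents a hard partition, then $Z_s=[(1-s)\mat M+s\mat H]$ satisfies $\tau(Z_s)=s$ for $s\in[0,1]$. Let $Q$ be the law of $Z_s$ for uniformly distributed $s$.

\pt{2} Next we choose $\rho$. For $x\in[0,1]$ and $z\in(0,1]$, let
\[
a(z)=\bigl(1+\log(1/z)\bigr)^{-\gamma},\qquad f(x,z)=z-4a(z)\cos(2\pi x/z),
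\]
and set $a(0)=f(x,0)=0$. The function $a$ is continuous and increasing, with $z\le a(z)\le1$. Since $|f(x,z)|\le5a(z)$, the function $f$ is continuous on $[0,1]^2$. Define
\[
\rho(X,Z)=\tau(X)+f\bigl(\tau(X),\tau(Z)\bigr).
\]
To verify \eqref{eq:modulus}, let $t\le1/16$ and let $z,y\in[0,1]$ satisfy $z\le y\le z+t$. If $z\le t^{1/4}$, then $|f(x,y)-f(x,z)|\le10\,a(2t^{1/4})$. Otherwise, the bound $|\partial_zf|\le1+4/z+8\pi/z^2\le31/z^2$ gives $|f(x,y)-f(x,z)|\le31\,t^{1/2}$. Both bounds are $O(|\log t|^{-\gamma})$.

\pt{3} For $z=\tau(Z)>0$, we have
\[
F_Q(Z)-F_Q(M)=\int_0^1f(x,z)\,dx=z-\frac2\pi\,a(z)\,z\sin(2\pi/z)\ge\Bigl(1-\frac2\pi\Bigr)z>0.
\]
Thus $\cF_Q=\{M\}$. As $\rho(X_1,M)=\tau(X_1)$ is uniform on $[0,1]$, we get $\sigma^2(M)=1/12$.

\pt{4} Finally, we use Dirichlet's pigeonhole argument. Put $x_i=\tau(X_i)$ and cut $[0,1)^n$ into $6^n$ half-open cubes of side $1/6$. Two of the points $j\,(x_1,\ldots,x_n)\bmod1$ with $0\le j\le6^n$ share a cube. Hence there is an integer $1\le q\le6^n$ such that every $qx_i$ is within $1/6$ of an integer. Then $\cos(2\pi qx_i)\ge1/2$ for all $i$, and
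\[
f(x_i,1/q)\le1/q-2a(1/q)\le-a(1/q)\le-a(6^{-n})\le-(3n)^{-\gamma}.
\]
Therefore $V_n\le F_n(Z_{1/q})\le F_n(M)-(3n)^{-\gamma}$. Subtract $V_Q=F_Q(M)$ and multiply by $\sqrt n$. \qed

\end{document}
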